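# Sharp Limits on Separable Surrogates for Robust Edge-Preserving Image Restoration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Parallel restoration algorithms often obtain a separable surrogate from De Pierro's convexity technique. We determine how much better an arbitrary separable surrogate can be. We compare the decrease guaranteed in one update, with De Pierro's coefficients chosen optimally for the current iterate. For every matrix of full column rank, the worst-case ratio over convex potentials equals a fractional coloring number of the sign pattern. Huber potentials approach this worst case once identity rows are appended. For any nonnegative blur with a four-neighbor penalty, the ratio is at most 4, and this constant is sharp. A two-sided variant of the technique lowers the bound to 2, and to 1 for groups containing no two neighbors. For general Huber problems in $p$ variables, the best guaranteed decrease is NP-hard to approximate within a factor $p^{1-\epsilon}$. Quadratic problems behave differently. There the sharp bound on the loss against diagonal majorizers is the squared margin complexity of the sign pattern, and nonquadratic surrogates gain at most a further factor $\kappa\approx2.47$, which is also sharp.

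**Keywords:** Image restoration, optimization transfer, separable surrogates, fractional coloring.

## I. INTRODUCTION

Regularized estimation of an image $x\in\mathbb R^p$ from blurred, noisy measurements leads to objective functions of the form

$$\Phi(x)=\sum_{i=1}^m\psi_i([Bx-c]_i),\qquad B=\begin{bmatrix}A\\ C\end{bmatrix},\tag{1}$$

where $A$ models the blur and $C$ takes differences of neighboring pixels. To tolerate outliers and preserve edges, one uses nonquadratic potentials $\psi_i$. The standard example is a multiple of the Huber function [1], which we normalize as

$$H_\delta(t)=\begin{cases}t^2/(2\delta),&|t|\le\delta\\ |t|-\delta/2,&|t|>\delta.\end{cases}$$

Let $x^n$ be the current iterate and $r=Bx^n-c$. A step $u$ changes the objective by

$$F(u)=\Phi(x^n+u)-\Phi(x^n)=\sum_ih_i([Bu]_i),\qquad h_i(t)=\psi_i(r_i+t)-\psi_i(r_i).\tag{2}$$

Write $J_i=\{j:b_{ij}\ne0\}$. For convex potentials, De Pierro's technique [2,3] bounds $F$ above by

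$$\phi^\alpha(u)=\sum_i\sum_{j\in J_i}\alpha_{ij}\,h_i\!\left(\frac{b_{ij}u_j}{\alpha_{ij}}\right),\qquad \alpha_{ij}>0,\quad\sum_{j\in J_i}\alpha_{ij}=1.\tag{3}$$

This surrogate is separable, so the pixels can be updated simultaneously.

Fessler's grouped coordinate descent algorithm [4] applies (3) to a group of pixels and then replaces each scalar term by Huber's parabola. The second step is optimal in a natural sense: for the potentials of [4], Huber's parabola is the tightest quadratic majorizer of each term [5]. We ask the corresponding question about the first step. *How much is lost by using (3), with the best coefficients, in place of the best separable surrogate of any kind?* Since (3) treats each row in isolation, it ignores all cancellation between rows. One might therefore expect the loss to grow with the width of the blur.

Earlier work has optimized within particular families. Choices of $\alpha_{ij}$ are discussed in [6], and Kim *et al.* [7] adapt them to the anticipated step. Quadratic majorizers and diagonal preconditioners are designed numerically in [8,9]. Parallel coordinate descent is analyzed in [10] in terms of the number of variables in each term. Zha *et al.* [11] recently examined numerically whether their separable estimators of a single convex ridge function on a box are optimal. We know of no previous sharp comparison of (3) with all separable surrogates for (1).

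Section II fixes the assumptions, and Section III identifies the best surrogates that can be built row by row. Section IV gives the exact worst-case loss in guaranteed decrease, and Section V applies the result to restoration. Section VI treats quadratic problems, for which we also obtain a lower bound on the number of updates.

## II. ASSUMPTIONS

### *A. The Potentials and the Matrix*

Only two conditions are imposed throughout:

A1. Each $\psi_i:\mathbb R\to\mathbb R$ is convex.

A2. $B$ has no zero row and no zero column.

To treat a group of pixels, delete the other columns of $B$ and any rows that become zero.

For a convex $h$ with $h(0)=0$, write $h(t;a)=a\,h(t/a)$ for $a>0$, and $h(0;0)=0$. We use three standard consequences of convexity.

P1. $h(t;a)$ is continuous and nonincreasing in $a>0$.

P2. $h(st;sa)=s\,h(t;a)$ for $s>0$, and $h(\sum_kt_k;\sum_ka_k)\le\sum_kh(t_k;a_k)$.

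P3. $h(s-t)\le h(s)+h(-t)$ for $s,t\ge0$. (The points $0$ and $s-t$ lie in $[-t,s]$ and have the same sum as its endpoints.)

### *B. Classes of Surrogates*

A *separable surrogate* for $F$ is a function $\phi(u)=\sum_j\phi_j(u_j)$ with real-valued terms, such that $\phi_j(0)=0$ and $\phi\ge F$. We compare three nested classes:

- DP, the surrogates (3);
- row, the sums $\sum_i\phi^{(i)}$ in which $\phi^{(i)}$ is any separable surrogate for the single term $h_i([Bu]_i)$;
- sep, all separable surrogates.

For a class $\mathcal C$, define

$$E_{\mathcal C}(u)=\inf_{\phi\in\mathcal C}\phi(u),\qquad\Delta_{\mathcal C}=-\inf_uE_{\mathcal C}(u).$$

Thus $\Delta_{\mathcal C}$ is the supremum of the decreases of $\Phi$ that surrogates in $\mathcal C$ guarantee in one update, and $0\le\Delta_{\rm DP}\le\Delta_{\rm row}\le\Delta_{\rm sep}$. By P2, (3) is jointly convex in $(\alpha,u)$, so $\Delta_{\rm DP}$ is given by a finite-dimensional convex program.

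## III. ROW-BY-ROW SURROGATES

### *A. Testing a Surrogate on Subsets*

For $T\subseteq\{1,\dots,p\}$, let $u_T$ agree with $u$ on $T$ and vanish elsewhere. A *fractional partition* is a family of weights $\mu_T\ge0$ on nonempty sets, with $\sum_{T\ni j}\mu_T=1$ for every $j$. Every separable surrogate satisfies $\phi(u)=\sum_T\mu_T\,\phi(u_T)$, and hence

$$E_{\rm sep}(u)\ge\sum_T\mu_T\,F(u_T).\tag{4}$$

### *B. A Two-Sided Splitting*

Let $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The step $u$ pushes the $i$th residual up by $U_i^+$ and down by $U_i^-$, where $U_i^\pm=\sum_j(b_{ij}u_j)_\pm$.

*Lemma 1:* For every $u$,

$$E_{\rm row}(u)=\sum_i\big[h_i(U_i^+)+h_i(-U_i^-)\big].\tag{5}$$

If $a_i^\pm\ge0$, $a_i^++a_i^-\le1$, and $a_i^\pm>0$ whenever $U_i^\pm>0$, then

$$E_{\rm DP}(u)\le\sum_i\big[h_i(U_i^+;a_i^+)+h_i(-U_i^-;a_i^-)\big].\tag{6}$$

*Proof:* Apply (4) to the $i$th term alone, using the partition into $\{j:b_{ij}u_j>0\}$ and its complement. This gives "$\ge$" in (5).

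For the reverse inequality, take two sets of coefficients $\alpha^+$ and $\alpha^-$, each as in (3). By P3 and P2, every $v$ satisfies

$$h_i([Bv]_i)\le\sum_{j\in J_i}\Big[h_i\big((b_{ij}v_j)_+;\alpha_{ij}^+\big)+h_i\big(-(b_{ij}v_j)_-;\alpha^-_{ij}\big)\Big].\tag{7}$$

The right side is a separable surrogate for row $i$. Whenever $U_i^\pm>0$, let $\alpha_{ij}^\pm\to(b_{ij}u_j)_\pm/U_i^\pm$. The value at $v=u$ then tends to the $i$th term of (5).

For (6), assign the coefficient $(1-\epsilon)a_i^\pm|b_{ij}u_j|/U_i^\pm$ to each $j$ with $\pm b_{ij}u_j>0$. Distribute the unused part of the unit total equally over $J_i$. By P1 and P2, row $i$ contributes at most $h_i(U_i^+;(1-\epsilon)a_i^+)+h_i(-U_i^-;(1-\epsilon)a_i^-)$ to (3). Let $\epsilon\to0$. □

So no row-by-row construction improves on the two-sided splitting (7). In that splitting, two pixels share a coefficient budget only when they push the residual in the same direction.

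## IV. THE WORST-CASE LOSS

### *A. Two Coloring Numbers*

Fix directions of motion $\sigma\in\{\pm1\}^p$, and let

$$J_i^\pm=\{j:\pm b_{ij}\sigma_j>0\}.$$

Call a set $T$ *coherent* if there is no row $i$ for which $T$ meets both $J_i^+$ and $J_i^-$. When the pixels of a coherent set move in the directions $\sigma$, no cancellation occurs in any residual.

For a fractional partition $\mu$ into coherent sets, let

$$\lambda_i^\pm=\sum_{T:\,T\cap J_i^\pm\ne\emptyset}\mu_T.$$

If the coherent sets are regarded as colors, $\lambda_i^\pm$ counts the colors seen by one side of row $i$. Define

$$\chi_{\rm DP}(B)=\max_\sigma\min_\mu\max_i\,(\lambda_i^++\lambda_i^-),\qquad
\chi_{\rm row}(B)=\max_\sigma\min_\mu\max_i\,\max(\lambda_i^+,\lambda_i^-).\tag{8}$$

Both numbers depend only on the signs of the entries of $B$. Since singletons are coherent,

$$1\le\chi_{\rm row}\le\chi_{\rm DP}\le\max_i|J_i|\le p.\tag{9}$$

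Neither number changes when a row or column is negated. Appending the rows of the identity matrix $I$ also changes neither, because such a row does not restrict coherence and has $\lambda_i^++\lambda_i^-=1$.

### *B. The Exact Ratio*

**Theorem 1.** Let $\mathcal C$ be the class DP or the class row, and let $\chi=\chi_{\mathcal C}(B)$.

(a) For all convex potentials and all $c$, $x^n$ and $u$,

$$E_{\mathcal C}(u/\chi)\le E_{\rm sep}(u)/\chi.\tag{10}$$

Consequently $\Delta_{\rm sep}\le\chi\,\Delta_{\mathcal C}$.

(b) For the matrix obtained by appending $I$ to $B$, the ratio $\Delta_{\rm sep}/\Delta_{\mathcal C}$ comes arbitrarily close to $\chi$ with potentials that are positive multiples of Huber functions. The multiples and thresholds may depend on the row.

(c) If $B$ has full column rank, the ratio comes arbitrarily close to $\chi$ for $B$ itself, with differentiable, coercive, convex potentials.

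*Proof:*

(a) Choose $\sigma$ with $\sigma_ju_j\ge0$ for all $j$, and let $\mu$ attain the minimum in (8) for this $\sigma$. A coherent set that meets $J_i^+$ misses $J_i^-$, and conversely. Therefore

$$\sum_{T:\,T\cap J_i^\pm\ne\emptyset}\mu_T[Bu_T]_i=\pm U_i^\pm.$$

Applying P2 to each side of each row in (4) gives

$$E_{\rm sep}(u)\ge\sum_i\big[h_i(U_i^+;\lambda_i^+)+h_i(-U_i^-;\lambda_i^-)\big].\tag{11}$$

For the class row we have $\lambda_i^\pm\le\chi$, so P1 and (5) show that the right side is at least $\chi E_{\rm row}(u/\chi)$. For the class DP, apply (6) at $u/\chi$ with $a_i^\pm=\lambda_i^\pm/\chi$. By P2, the right side of (11) is at least $\chi E_{\rm DP}(u/\chi)$. This proves (10).

(b) We convert a dual solution of the coloring problem into Huber thresholds. Fix a maximizing $\sigma$ in (8). The minimization over $\mu$ is a linear program. By duality there are $y\in\mathbb R^p$ and $w_i^\pm\ge0$ such that $\sum_jy_j=\chi$ and

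$$\sum_{j\in T}y_j\le W(T):=\sum_{i:\,T\cap J_i^+\ne\emptyset}w_i^++\sum_{i:\,T\cap J_i^-\ne\emptyset}w_i^-\qquad\text{for all coherent }T.\tag{12}$$

The normalization is $\Omega=1$, where $\Omega=\sum_i(w_i^++w_i^-)$ for the class row. For the class DP, the dual has $w_i^+=w_i^-=w_i$, and $\Omega=\sum_iw_i$. Add the same small positive number to every $w_i^\pm$. Then (12) still holds, and $\Omega$ is as close to 1 as we wish.

Take $x^n=0$ and $\psi_i=H_{\delta_i}$, and choose $c$ so that

$$\delta_i=\tfrac12\Big(\sqrt{w_i^+}+\sqrt{w_i^-}\Big)^2,\qquad r_i=\tfrac12(w_i^--w_i^+).$$

Then $|r_i|<\delta_i$ and $(\delta_i\mp r_i)^2/(2\delta_i)=w_i^\pm$. It follows that

$$\max(t-w_i^+,\,-t-w_i^-)\le h_i(t)\le|t|,\tag{13}$$

with equality on the left for all sufficiently large $|t|$.

Let $s_j=\sum_i|b_{ij}|$, summed over the rows of $B$, and let $R$ be large. Give the $j$th appended row the term $s_jH_1(x_j-(R+1)\sigma_j)$. Its contribution to $F(v)$ equals $-s_j\sigma_jv_j$ when $\sigma_jv_j\le R$, and it is always at least $-s_j|v_j|$.

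We first bound the surrogates in $\mathcal C$ from below. For the class row, (5) and (13) show that row $i$ of $B$ contributes at least $\sum_j|b_{ij}v_j|-w_i^+-w_i^-$ at the point $v$. For the class DP, (13) gives $h_i(t;a)\ge|t|-aw_i$, so row $i$ contributes at least $\sum_j|b_{ij}v_j|-w_i$. In both cases the rows of $B$ together contribute at least

$$\sum_js_j|v_j|-\Omega.\tag{14}$$

Adding the appended rows yields $\Delta_{\mathcal C}\le\Omega$.

Now put $u=R\sigma$. If $T$ is coherent and $R$ is large, the equality case of (13) gives $F(u_T)=-W(T)$. If $T$ is not coherent, some row contains a cancellation, so

$$F(u_T)\le R\sum_i\Big(\Big|\sum_{j\in T}b_{ij}\sigma_j\Big|-\sum_{j\in T}|b_{ij}|\Big)\longrightarrow-\infty\qquad(R\to\infty).$$

By (12), for large $R$ we have $F(u_T)\le-\sum_{j\in T}y_j$ for every $T$. Lemma 2 below then supplies a separable surrogate with $\phi(u)=-\chi$. Hence $\Delta_{\rm sep}\ge\chi$. By (a), $\Delta_{\mathcal C}$ is positive, and the ratio lies between $\chi/\Omega$ and $\chi$.

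(c) Choose $\beta\in\mathbb R^m$ with $[B'\beta]_j=s_j\sigma_j$, where the prime denotes transposition. Omit the appended rows, and replace $h_i(t)$ by

$$h_i(t)-\beta_it+\Big(|t|-R\sum_js_j\Big)_+^2.$$

The values $F(u_T)$ are unchanged. The linear terms add $-\sum_js_j\sigma_jv_j$ to the bound (14), and the squared terms can only increase (3) and (5). The conclusions of (b) therefore hold again. □

*Lemma 2:* Suppose that $u$ has no zero entry and that $F(u_T)\le\sum_{j\in T}z_j$ for all $T$. Then there is a separable surrogate with convex terms and $\phi(u)=\sum_jz_j$.

*Proof:* Let $I_j$ be the closed interval between $0$ and $u_j$, and let $\ell(v)=\sum_jz_jv_j/u_j$. For $s\ge0$, let $\eta(s)$ be the maximum of $F-\ell$ over the box

$$\{v:\operatorname{dist}(v_j,I_j)\le s\ \text{ for all }j\}.$$

Since $F-\ell$ is convex, the maximum is attained at a vertex. Each vertex is an affine function of $s$, so $\eta$ is convex. It is also nondecreasing. The vertices for $s=0$ are the points $u_T$, including the origin, so the hypothesis gives $\eta(0)=0$. Set

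$$\phi_j(t)=z_jt/u_j+\eta(\operatorname{dist}(t,I_j)).$$

Each $\phi_j$ is convex, with $\phi_j(0)=0$ and $\phi_j(u_j)=z_j$. Finally, $\phi(v)\ge\ell(v)+\eta(\max_j\operatorname{dist}(v_j,I_j))\ge F(v)$. □

Inequality (4) and the hypothesis of Lemma 2 are the two sides of the Bondareva–Shapley duality for cooperative games [12], applied to the set function $T\mapsto F(u_T)$.

### *C. Scope of the Result*

The bound (10) respects a nonnegativity constraint, because $x^n+u/\chi$ is feasible whenever $x^n$ and $x^n+u$ are. It also transfers rate guarantees. If $\Delta_{\rm sep}\ge\rho\,(\Phi-\min\Phi)$ throughout a sublevel set, then nearly optimal surrogates in $\mathcal C$ reduce the objective gap by any prescribed factor above $1-\rho/\chi$ at each update.

The factor $\chi$ is sharp for step length as well. In the proof of (b), multiply the appended terms by $1-\theta$, where $\theta=\chi/(R\sum_js_j)$. Lemma 2 then gives a separable surrogate with $\phi(u)=0$, which certifies that the step $u$ does not increase $\Phi$. By (14), any step $v$ certified in this way by the class $\mathcal C$ satisfies $\sum_js_j|v_j|\le(\Omega/\chi)\sum_js_j|u_j|$.

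Theorem 1 concerns single updates and gives no lower bound on iteration counts. It also requires coefficients adapted to the current problem, and finding the best ones may be expensive. If $\alpha$ is fixed in advance, quadratic problems approaching $F(u)=\frac12[Bu]_i^2-u_j$ lose a factor approaching $1/\alpha_{ij}$.

## V. CONSEQUENCES FOR RESTORATION

### *A. Nonnegative Blur*

Let $G$ be the graph that joins two pixels when they appear in a common row of $C$. Its fractional chromatic number $\chi_f(G)$ is the least total weight of a fractional partition into independent sets.

*Corollary 1:* If $A$ in (1) has nonnegative entries, then $\chi_{\rm row}(B)\le\chi_f(G)$ and $\chi_{\rm DP}(B)\le2\chi_f(G)$.

*Proof:* Take an optimal fractional partition into independent sets. Split each set in two according to the sign of $\sigma_j$, and give each nonempty half the original weight. A half meets at most one side of a row of $A$, and it contains at most one pixel of a row of $C$. It is therefore coherent. Each $J_i^\pm$ meets at most one half of each original set, so $\lambda_i^\pm\le\chi_f(G)$. □

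These bounds involve neither the image size nor the width of the blur, which may be shift-variant.

They are attained for the usual first-difference penalties. The four-neighbor grid has $\chi_f=2$. Suppose that the support of a row of $A$ contains a $2\times2$ block, and take $\sigma=1$ on its top pair and $\sigma=-1$ on its bottom pair. No coherent set contains two of these four pixels, so that row has $\lambda_i^+\ge2$ and $\lambda_i^-\ge2$. The eight-neighbor grid has $\chi_f=4$, and the same argument applies to two disjoint $2\times2$ blocks. Table I collects the values; its last line is derived in Section VI-C.

| Matrix | $\chi_{\rm DP}$ | $\chi_{\rm row}$ |
|---|---|---|
| Nonnegative, with some $\lvert J_i\rvert\ge2$ | 2 | 1 |
| Nonnegative blur covering a $2\times2$ block, four-neighbor differences | 4 | 2 |
| Nonnegative blur covering a $2\times4$ block, eight-neighbor differences | 8 | 4 |
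| $I-\mathbf 1\mathbf 1'/p$, with $p\ge3$ | $p$ | $p$ |

TABLE I. WORST-CASE LOSS AGAINST THE BEST SEPARABLE SURROGATE.

### *B. When Nothing Is Lost*

If the blur is nonnegative and the group contains no two neighbors, then the graph on the group has no edges, and $\chi_{\rm row}=1$. By (10), $E_{\rm row}=E_{\rm sep}$. For checkerboard groups with a four-neighbor penalty, the two-sided family (7) is thus optimal among all separable surrogates. The next result identifies every matrix with this property.

*Corollary 2:* $\chi_{\rm row}(B)=1$ if and only if $B$ can be made nonnegative by negating rows and columns.

*Proof:* Sufficiency follows from Corollary 1 with no rows in $C$.

For necessity, form the bipartite graph of rows and columns whose edges are the nonzero entries. Negate rows and columns so that the entries on a spanning forest are positive. Take $\sigma=\mathbf 1$ and a fractional partition into coherent sets with all $\lambda_i^\pm\le1$.

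For $j\in J_i^+$, the sets containing $j$ already have total weight 1. Hence any set of positive weight that meets $J_i^+$ contains all of $J_i^+$. Following the forest, a set of positive weight that contains one column of a component contains all its columns. This set is coherent, and each row of the component has a positive entry. So the component has no negative entry. □

### *C. Computational Complexity*

By (9), $\Delta_{\rm DP}$ is always within a factor $p$ of $\Delta_{\rm sep}$. For arbitrary neighborhood structures, the exponent in this bound cannot be improved by an efficient method unless P = NP.

*Corollary 3:* For every $\epsilon>0$, it is NP-hard to approximate $\Delta_{\rm sep}$ within a factor $p^{1-\epsilon}$. This holds for rational instances of (1) with $A\ge0$, first differences on an arbitrary graph, and multiples of Huber functions as potentials.

*Proof:* Given a graph $G$ on $p\ge2$ vertices, put $s_j=1+\deg j$ and $\delta=p^{-2}$. At $x^n=0$, consider

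$$\Phi(x)=H_2\Big(\sum_jx_j\Big)+\sum_js_jH_1(x_j-p-1)+\sum_{\{j,k\}\in G}H_\delta(x_j-x_k).$$

The argument leading to (14) applies with $w_i=1$ for the first row and $w_i=\delta/2$ for each edge, and it gives $\Delta_{\rm DP}\le2$. Theorem 1 and Corollary 1 then give $\Delta_{\rm sep}\le4\chi_f(G)$.

By linear programming duality there is a $y$ with $\sum_jy_j=\chi_f(G)$ and $\sum_{j\in T}y_j\le1$ for every independent $T$. In particular, each $y_j\le1$. With $u=p\mathbf 1$, we have $F(u_T)\le-1$ for nonempty independent $T$, and $F(u_T)\le-2p$ when $T$ contains an edge. Lemma 2 with $z=-y$ gives $\Delta_{\rm sep}\ge\chi_f(G)$.

The chromatic number lies between $\chi_f(G)$ and $(1+\ln p)\chi_f(G)$ [13]. Approximating it within $p^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [14]. The claim follows. □

## VI. THE QUADRATIC CASE

Now let $\psi_i(t)=t^2/2$, with any weights absorbed into $B$. Then

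$$F(u)=g'u+\tfrac12u'Qu,\qquad Q=B'B,\quad g=B'r.$$

When $B$ has full column rank, every $g$ occurs for suitable data.

Let diag be the class of surrogates $g'u+\frac12u'Du$, where $D=\operatorname{diag}\{d_j\}\succeq Q$. Such a surrogate guarantees the decrease $\frac12\sum_jg_j^2/d_j$. The constraint is equivalent to $BD^{-1}B'\preceq I$, so $\Delta_{\rm diag}$ is given by a semidefinite program in $D^{-1}$. The surrogate (3) belongs to this class, with $d_j^\alpha=\sum_{i:\,b_{ij}\ne0}b_{ij}^2/\alpha_{ij}$.

### *A. Diagonal Majorizers*

The *margin complexity* of the sign pattern of $B$ is the least $M$ for which there are unit vectors $a_i,z_j$ satisfying

$$\operatorname{sgn}(b_{ij})\,\langle a_i,z_j\rangle\ge1/M\qquad\text{whenever }b_{ij}\ne0.$$

It is unchanged by appending rows with a single nonzero entry. This parameter and the duality argument used for it below come from the theory of sign matrices [15,16].

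**Theorem 2.**

(a) For every diagonal $D\succeq Q$ there are coefficients $\alpha$, independent of $g$, with $d_j^\alpha\le M^2d_j$ for all $j$. Hence $\Delta_{\rm diag}\le M^2\Delta_{\rm DP}$.

Conversely, for $0<L<M$ there are a matrix $K$ with the sign pattern of $B$ and a unit vector $v$ with the following properties.

(b) If $\theta I$ is appended to $K$, with $\theta>0$, and $g=-v$, then $\Delta_{\rm diag}/\Delta_{\rm DP}\ge L^2/(1+\theta^2)$.

(c) Let $\Phi(x)=\frac12\|Kx\|^2+\frac12\|x\|^2$ and $x^0=v$. The choice $D=2I$ is a majorizer and at least halves $\|x^n\|$ at every update. Any sequence of unconstrained group updates that minimize (3), with arbitrary varying groups and coefficients, needs at least $L^2/8$ updates to reach $\|x^n\|\le\frac12$.

*Proof:* Absolute values of vectors and matrices are taken entrywise.

(a) Put $K=BD^{-1/2}$, so that $\|K\|\le1$. For nonnegative vectors $f$ and $e$,

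$$f'|K|e\le M\sum_{i,j}k_{ij}\langle f_ia_i,e_jz_j\rangle\le M\|f\|\,\|e\|.$$

Thus $\|\,|K|\,\|\le M$. The Perron–Frobenius theorem, applied to each irreducible block of $|K|'|K|$, gives a strictly positive $e$ with $|K|'|K|e\le M^2e$. Choose $\alpha_{ij}=|k_{ij}|e_j/[\,|K|e\,]_i$. Then

$$d_j^\alpha=d_j\,[\,|K|'|K|e\,]_j/e_j\le M^2d_j.$$

To construct the matrix for (b) and (c), note that the Gram matrices of unit vectors form a compact convex set. The minimax theorem gives

$$\frac1M=\min_P\ \max_{a_i,z_j}\ \sum_{i,j}P_{ij}\operatorname{sgn}(b_{ij})\langle a_i,z_j\rangle,$$

where $P$ ranges over probability distributions on the nonzero positions of $B$. By continuity, some $P$ that is positive at all these positions has inner maximum at most $1/L$. Put $N_{ij}=P_{ij}\operatorname{sgn}(b_{ij})$. Semidefinite duality for the inner maximum gives diagonal matrices $X$ and $Y$ with

$$\begin{bmatrix}X&-N\\-N'&Y\end{bmatrix}\succeq0,\qquad\tfrac12(\operatorname{tr}X+\operatorname{tr}Y)\le\frac1L.$$

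Their diagonals are positive by A2. The matrix $K=X^{-1/2}NY^{-1/2}$ has the required sign pattern and satisfies $\|K\|\le1$. Moreover,

$$(X^{1/2}\mathbf 1)'\,|K|\,(Y^{1/2}\mathbf 1)=1,\qquad\|X^{1/2}\mathbf 1\|\,\|Y^{1/2}\mathbf 1\|\le1/L,$$

so $\|\,|K|\,\|\ge L$. Let $v\ge0$ be a unit leading eigenvector of $|K|'|K|$. For any group, any coefficients, and any $u$ supported on the group, the Cauchy–Schwarz inequality in each row gives

$$\sum_jd_j^\alpha u_j^2\ge\big\|\,|K|\,|u|\,\big\|^2\ge L^2(v'u)^2.\tag{15}$$

(b) By (15), $\Delta_{\rm DP}\le1/(2L^2)$. The choice $D=(1+\theta^2)I$ gives $\Delta_{\rm diag}\ge1/(2+2\theta^2)$.

(c) The Hessian satisfies $I\preceq Q\preceq2I$, so $\|I-Q/2\|\le\frac12$. This proves the first claim. An update $u^k$ that minimizes (3) decreases $\Phi$ by at least $\frac12\sum_jd_j^\alpha(u_j^k)^2$. Since $\Phi(x^0)\le1$, (15) gives $\sum_k(v'u^k)^2\le2/L^2$. After $n$ updates,

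$$\|x^n\|\ge v'x^n\ge1-\sqrt{2n}/L,$$

which proves the second claim. □

### *B. Nonquadratic Surrogates*

Even for a quadratic objective, the best separable surrogate need not be quadratic. Let $\gamma(t)$ be the standard normal density and $q(t)=\int_t^\infty\gamma$, and define

$$\kappa=\min_t\frac{q(t)}{\gamma(t)^2}\approx2.47.$$

The minimum occurs near $t=0.612$.

**Theorem 3.** Every quadratic problem satisfies $\Delta_{\rm sep}\le\kappa\,\Delta_{\rm diag}$. No smaller constant is valid for all such problems.

The proof adapts the Gaussian projection argument and the extremal example for the positive semidefinite Grothendieck inequality [17,18]. Khot and Naor [19] used these ideas for ordinary partitions. Here (4) allows fractional partitions, which leads to the constant $\kappa$.

*Proof:* Fix $u$. By semidefinite duality there are unit vectors $z_j$ with

$$S:=\inf_{D\succeq Q}u'Du=\sum_{j,k}Q_{jk}u_ju_k\langle z_j,z_k\rangle,$$

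where $D$ is diagonal. Let $t$ attain the minimum defining $\kappa$, let $\xi$ be a standard Gaussian vector, and put $T=\{j:\langle z_j,\xi\rangle>t\}$. Each pixel belongs to $T$ with probability $q(t)$. The law of $T$ on nonempty sets, divided by $q(t)$, is therefore a fractional partition.

The indicator of $j\in T$ equals $\gamma(t)\langle z_j,\xi\rangle$ plus a remainder that is orthogonal in $L^2$ to every linear function of $\xi$. Since $Q\succeq0$, it follows that $\mathbb E[u_T'Qu_T]\ge\gamma(t)^2S$. Hence (4) gives

$$E_{\rm sep}(u)\ge g'u+\frac1{2\kappa}\inf_{D\succeq Q}u'Du.$$

Minimizing over $u$ proves the inequality.

For sharpness, fix $0<\epsilon<\frac12$. For large $m$, the shell

$$\{\xi\in\mathbb R^m:(1-\epsilon)\sqrt m\le\|\xi\|\le2\sqrt m\}$$

has Gaussian measure at least $1-\epsilon$. Partition it into finitely many cells of positive measure $\nu_j$ and diameter at most $\epsilon\sqrt m$. Let the $j$th column $b_j$ of a matrix $B_0$ be the Gaussian integral of $\xi$ over the $j$th cell. Then $\|b_j\|\ge(1-2\epsilon)\sqrt m\,\nu_j$. Append the rows of $\operatorname{diag}\{\sqrt{\epsilon\nu_j}\}$ to form $B$, and take $g_j=-\nu_j$.

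If $D\succeq Q$, then $B_0D^{-1}B_0'\preceq I$. Taking traces gives $\sum_j\|b_j\|^2/d_j\le m$, and so

$$\Delta_{\rm diag}\le\tfrac12(1-2\epsilon)^{-2}.$$

Among sets of Gaussian measure $q(t)$, a half-space maximizes the norm of the integral of $\xi$, with value $\gamma(t)$. Therefore $\|B_0\mathbf 1_T\|^2\le\kappa^{-1}\sum_{j\in T}\nu_j$ for every $T$. Put $a=(\kappa^{-1}+\epsilon)^{-1}$ and $u=a\mathbf 1$. Then

$$F(u_T)\le\Big(-a+\tfrac12a^2(\kappa^{-1}+\epsilon)\Big)\sum_{j\in T}\nu_j=-\frac a2\sum_{j\in T}\nu_j.$$

Lemma 2 gives $\Delta_{\rm sep}\ge(1-\epsilon)a/2$. As $\epsilon\to0$, the ratio $\Delta_{\rm sep}/\Delta_{\rm diag}$ tends to $\kappa$. □

### *C. Quadratic Versus Robust Potentials*

Theorems 2 and 3 bound the loss of (3) on quadratic problems by $\kappa M^2$. The loss for Huber potentials can be far larger on the same matrix.

Consider $B=I-\mathbf 1\mathbf 1'/p$ with $p\ge3$, which compares each pixel with the mean. With $e_j$ the standard basis vectors, the choices $a_i=(-1,\sqrt2e_i)/\sqrt3$ and $z_j=(1,\sqrt2e_j)/\sqrt3$ show that $M\le3$.

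Now take $\sigma=(1,-1,\dots,-1)$. For $k\ge2$ we have $J_k^-=\{1,k\}$, and $J_k^+$ is its complement. Every pair of pixels is separated by one of these rows, so only singletons are coherent. Since $J_1^+$ contains every pixel, (9) gives $\chi_{\rm row}=\chi_{\rm DP}=p$.

Append identity rows as data-fit terms. For every weighted least-squares problem with this matrix, optimally chosen coefficients in (3) lose at most the factor $9\kappa<23$. With Huber potentials, the loss of every row-by-row construction can be arbitrarily close to $p$.

## References

[1] P J Huber. *Robust statistics.* Wiley, New York, 1981.

[2] A R De Pierro. On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Tr. Med. Im.*, 12(2):328–33, 1993.

[3] A R De Pierro. A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography. *IEEE Tr. Med. Im.*, 14(1):132–7, 1995.

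[4] J A Fessler. Grouped coordinate descent algorithms for robust edge-preserving image restoration. In *Proc. SPIE 3170, Image Reconstruction and Restoration II*, 1997.

[5] J de Leeuw and K Lange. Sharp quadratic majorization in one dimension. *Comp. Stat. Data Anal.*, 53(7):2471–84, 2009.

[6] J A Fessler, E P Ficaro, N H Clinthorne, and K Lange. Grouped-coordinate ascent algorithms for penalized-likelihood transmission image reconstruction. *IEEE Tr. Med. Im.*, 16(2):166–75, 1997.

[7] D Kim, D Pal, J-B Thibault, and J A Fessler. Accelerating ordered subsets image reconstruction for X-ray CT using spatially nonuniform optimization transfer. *IEEE Tr. Med. Im.*, 32(11):1965–78, 2013.

[8] M G McGaffin and J A Fessler. Algorithmic design of majorizers for large-scale inverse problems. arXiv:1508.02958, 2015.

[9] Z Qu, W Gao, O Hinder, Y Ye, and Z Zhou. Optimal diagonal preconditioning. arXiv:2209.00809, 2022.

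[10] P Richtárik and M Takáč. Parallel coordinate descent methods for big data optimization. *Math. Prog.*, 156:433–84, 2016.

[11] Y Zha, M E Villanueva, B Houska, and B Chachuat. Relaxation via separable estimators: Arithmetic and implementation. arXiv:2605.10854, 2026.

[12] L S Shapley. On balanced sets and cores. *Naval Res. Logist. Quart.*, 14(4):453–60, 1967.

[13] L Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13(4):383–90, 1975.

[14] D Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–28, 2007.

[15] N Linial, S Mendelson, G Schechtman, and A Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–63, 2007.

[16] N Linial and A Shraibman. Learning complexity vs communication complexity. *Combin. Probab. Comput.*, 18:227–45, 2009.

[17] R E Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 19:271–6, 1974.

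[18] N Alon and A Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4):787–803, 2006.

[19] S Khot and A Naor. Approximate kernel clustering. *Mathematika*, 55:129–65, 2009.
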